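\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tmix}{T^{\mathrm{mix}}}
\newcommand{\Pa}{P^{\mathrm{active}}}
\newcommand{\Pp}{P^{\mathrm{passive}}}
\newcommand{\ts}{\theta^{\star}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{restated}{Theorem~\ref{thm:main}}

\title{Thompson Sampling in Non-Episodic Restless Bandits:\\ A Short Proof Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \textit{restless bandit}, the outcome of a pull depends on its \textit{age}, the time since the arm was last pulled. \citet{jat} bound the Bayesian regret of Thompson sampling with dynamic episodes in this model by $\bigO(\sqrt T\log T)$. Their proof pools all large ages and uses mixing to control the resulting bias. We give a shorter proof that keeps the ages apart and never uses mixing. It rests on one observation: a pull of age $n$ uses up $n$ rounds, so the sum over ages is a harmonic sum. We recover their explicit bound and sharpen its estimation term. The same proof covers a deterministic episode schedule that needs neither the horizon nor a mixing time.
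\end{abstract}

\section{INTRODUCTION}

\textit{Restless multi-armed bandits} \citep{whittle} have arms that keep evolving whether or not they are pulled. We consider the version in which a learner pulls $N$ out of $K$ Markovian arms per round, sees only the states of those arms, and does not know the transition matrices. The outcome of a pull has a law that depends on the last observed state of the arm and on the age of that observation. Ages are unbounded, so the learner appears to face about $T$ unknown distributions per state within $T$ rounds.

Earlier analyses respond by limiting the number of ages. \citet{ortner} pool the ages beyond a mixing time and prove an $\tilde\bigO(\sqrt T)$ bound for an optimistic algorithm. They also show that the mixing time can be guessed, at the price of further logarithms and an additive constant. \citet{jt} study Thompson sampling in a system that resets periodically, which caps the ages. \citet{jat} remove the resets by combining pooling with \textit{Thompson sampling with dynamic episodes} (TSDE), due to \citet{ouyang}. Later work changes the algorithm or the model: \citet{wang} use explore-then-commit for birth--death arms, \citet{akbarzadeh} run TSDE with fully observed arms, and \citet{jiang} add exploration phases to handle unobserved states. We know of no proof of the theorem of \citet{jat} other than the original.

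In this paper, we show that the number of ages need not be limited. The ages of the successive pulls of an arm are the lengths of disjoint time intervals. Hence age $n$ can occur only once in every $n$ rounds, and all ages together cost a factor $\sum_{n<T}1/n=\bigO(\log T)$.

This removes three parts of the original argument. We need no estimate of how fast the arms mix. We need no second concentration argument for pooled samples, which are not identically distributed. And we need no link between the estimation error and the doubling rule of TSDE, which now matters only for counting episodes. What remains is Hoeffding's inequality for i.i.d.\ samples and the counting argument of Lemma~\ref{lem:error}. That lemma is the new step. The frame around it follows \citet{ouyang} and \citet{jat}, and we prove all of it here.

\subsection{Main Result}

Let $S=\sum_k|S_k|$ be the total number of arm states, $H$ the bound on the span of the bias functions, and $\Tmix=\bigO(\log T)$ the pooling threshold of the algorithm. These quantities and the Bayesian regret $BR(T)$ are defined in Sec.~\ref{sec:prelim}--\ref{sec:planning}. Throughout, $T\ge2$ and $\log$ is the natural logarithm.

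\begin{theorem}[\citealp{jat}]\label{thm:main}
TSDE has Bayesian regret $\bigO(\sqrt T\log T)$. More precisely,
\begin{equation}\label{eq:jat}
BR(T)\le 2(H+N)\sqrt{S\,\Tmix\,T\log(NT)}+28(H+1)S\sqrt{N\,\Tmix\,T\log(\Tmix T)}.
\end{equation}
\end{theorem}

In Sec.~\ref{sec:together} we deduce this from a sharper bound whose second term is $18(H+1)S\sqrt T\log T$.

\section{PRELIMINARIES}\label{sec:prelim}

The model and the algorithm are those of \citet{jat}.

\subsection{Problem Setting}

Arm $k\in\{1,\dots,K\}$ has a finite state space $S_k$ and a known reward function $r_k:S_k\to[0,1]$. In round $t$, the learner pulls a set $A_t$ of $N$ arms, sees their states $s^t_k$, and earns $R_t=\sum_{k\in A_t}r_k(s^t_k)$. The arms then move independently, by the matrix $\Pa_k$ if $k\in A_t$ and by $\Pp_k$ otherwise. A parameter $\theta$ lists all these matrices. The true parameter $\ts$ is drawn from a known prior $Q$ on a set $\Theta$.

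\subsection{From POMDP to MDP}

At the start of round $t$, let $\sigma^t_k$ be the last observed state of arm $k$, seen $n^t_k\ge1$ rounds ago. The \textit{meta-state} $\xi_t=(\sigma^t_k,n^t_k)_{k\le K}$ ranges over a countable set. Its initial value $\xi_1$ is known and stands for pulls made before round $1$. A pull of arm $k$ in round $t$ has \textit{age} $n^t_k$ and \textit{type} $\zeta^t_k=(k,\sigma^t_k,n^t_k)$.

Let $p_\theta(k,s,n)$ be row $s$ of $\Pa_k(\Pp_k)^{n-1}$ under $\theta$. Let $\Fc_t$ consist of $\ts$ and everything the learner has seen or drawn before the pulls of round $t$. The Markov property and the independence of the arms imply that
\begin{equation}\label{eq:model}
\text{given $\Fc_t$, the states $(s^t_k)_{k\in A_t}$ are independent, with $s^t_k\sim p_{\ts}(\zeta^t_k)$.}
\end{equation}
Together with $\xi_t$ and $A_t$, these states determine $R_t$ and $\xi_{t+1}$. The partially observed problem is thus a Markov decision process on the meta-states.

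\subsection{Policy Mapping}

A known measurable \textit{policy mapping} $\mu$ assigns to each $\theta$ a stationary deterministic policy $\pi_\theta$, which maps meta-states to sets of $N$ arms. When $\pi_\theta$ is run on the system $\theta$, we write $P_\theta$ for the transition kernel of the meta-state, $\rho_\theta(\xi)\in[0,N]$ for the expected reward at $\xi$, and $J(\theta)$ for the long-run average reward (see Sec.~\ref{sec:planning}). The \textit{Bayesian regret} is
\[
BR(T)=\E\Big[TJ(\ts)-\sum_{t=1}^TR_t\Big].
\]

\section{ALGORITHM}

TSDE (Algorithm~\ref{alg:tsde}) keeps counters $C_t(z)$ indexed by a finite set $Z$. We use only that they are integers determined by the history before round $t$, that $C_1(z)=0$, and that they grow by $0$ or $1$ per round.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Set $t=1$ and $T_0=0$
\FOR{episodes $i=1,2,\dots$}
\STATE Set $t_i=t$ and sample $\theta_i$ from the current posterior of $\ts$
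\WHILE{$t\le t_i+T_{i-1}$ and $C_t(z)\le 2C_{t_i}(z)$ for all $z\in Z$}
\STATE Pull $A_t=\pi_{\theta_i}(\xi_t)$, record the observations, and increase $t$ by one
\ENDWHILE
\STATE Set $T_i=t-t_i$
\ENDFOR
\end{algorithmic}
\caption{TSDE with counters indexed by $Z$}\label{alg:tsde}
\end{algorithm}

\citet{jat} assume a known bound $\Tmix(\frac14)\ge1$ on the mixing times of the passive chains and set $\Tmix=(\log_2T)\,\Tmix(\frac14)$. They count the past pulls of each type $(k,s,n)$, with all ages $n\ge\Tmix$ sharing one counter for each $(k,s)$. Theorem~\ref{thm:main} concerns this choice, for which
\begin{equation}\label{eq:Z}
|Z|=S\lceil\Tmix\rceil\qquad\text{and}\qquad\Tmix\ge\log_2T.
\end{equation}

Let $M\le T$ be the number of episodes started by round $T$. We cut the last one at round $T$, so that $\sum_{i\le M}T_i=T$ and $1\le T_i\le T_{i-1}+1$.

Let $\Hc_i$ be the learner's history just before $\theta_i$ is drawn. For bounded measurable $f$, we have the usual posterior sampling identity \citep{osband,russo,ouyang}
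\begin{equation}\label{eq:identity}
\E\big[\ind(i\le M)f(\Hc_i,\theta_i)\big]=\E\big[\ind(i\le M)f(\Hc_i,\ts)\big].
\end{equation}
Indeed, for each $t\le T$ the history before round $t$ decides whether $t_i=t$. If it does hold, then $\theta_i$ and $\ts$ have the same law given that history.

\section{PLANNING PROBLEM}\label{sec:planning}

Our only assumption on the systems is the bounded span assumption of \citet{jat}. The span of a function is its supremum minus its infimum.

\begin{assumption}[Bounded span]\label{asm:span}
For each $\theta\in\Theta$, the span of the discounted value function $v_\beta=\sum_{t\ge1}\beta^tP_\theta^{t-1}\rho_\theta$ stays bounded as $\beta$ ranges over $(0,1)$.
\end{assumption}

\begin{proposition}\label{prop:bellman}
For each $\theta\in\Theta$, the average reward $J(\theta)\in[0,N]$ exists and does not depend on the initial meta-state, and there is a bounded function $h_\theta$ with
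\begin{equation}\label{eq:bellman}
J(\theta)+h_\theta=\rho_\theta+P_\theta h_\theta.
\end{equation}
\end{proposition}

This known fact serves only to define $J$ and $H$, and App.~\ref{app:bellman} gives its proof. We fix any such functions $h_\theta$ and let $H$ be the supremum of their spans. If $H=\infty$, there is nothing to prove.

\section{REGRET BOUND}

We write $\|p-q\|_{\mathrm{TV}}=\max_U\,(p(U)-q(U))\le1$ for the total variation distance. Define the error of episode $i$ on a type $\zeta$, and the total \textit{on-policy error} of arm $k$, by
\[
d_i(\zeta)=\|p_{\theta_i}(\zeta)-p_{\ts}(\zeta)\|_{\mathrm{TV}},
\qquad
\Delta_k=\sum_{i\le M}\ \sum_{t=t_i}^{t_i+T_i-1}\ind(k\in A_t)\,d_i(\zeta^t_k).
\]
We first reduce the regret to $M$ and the $\Delta_k$, and then bound these in turn.

\subsection{Regret Decomposition}

\begin{lemma}\label{lem:decomp}
$BR(T)\le(H+N)\,\E M+(H+1)\sum_k\E\Delta_k$.
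\end{lemma}

\begin{proof}
Fix an episode $i\le M$ and condition on $\Fc_{t_i}$, so that $h=h_{\theta_i}$ is a fixed function. In a round $t$ of this episode, view $R_t+h(\xi_{t+1})$ as a function of the $N$ observed states. If these were independent with laws $p_{\theta_i}(\zeta^t_k)$, its mean would be $J(\theta_i)+h(\xi_t)$ by Eq.~\ref{eq:bellman}. Replace these laws by the true ones in Eq.~\ref{eq:model}, one arm at a time. Changing one state moves the function by at most $H+1$, so the replacement for arm $k$ moves the mean by at most $(H+1)d_i(\zeta^t_k)$. Therefore
\[
J(\theta_i)+h(\xi_t)\le\E[R_t+h(\xi_{t+1})\mid\Fc_t]+(H+1)\sum_{k\in A_t}d_i(\zeta^t_k).
\]
Since $\Fc_t$ decides whether $t$ lies in episode $i$, we may sum over the episode and take expectations. The terms in $h$ telescope to at most $H$. Summing over episodes gives
\begin{equation}\label{eq:sampled}
\E\Big[\sum_{i\le M}T_iJ(\theta_i)-\sum_{t=1}^TR_t\Big]\le H\,\E M+(H+1)\sum_k\E\Delta_k.
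\end{equation}

We pass from $J(\theta_i)$ to $J(\ts)$ as \citet{ouyang} do. Put $g=N-J\in[0,N]$. Since $T_{i-1}$ is determined by $\Hc_i$, Eq.~\ref{eq:identity} yields
\[
\E\sum_{i\le M}T_i\,g(\theta_i)
\le\E\sum_{i\le M}(T_{i-1}+1)g(\theta_i)
=\E\sum_{i\le M}(T_{i-1}+1)g(\ts)
\le T\,\E g(\ts)+N\,\E M.
\]
This says that $\E[TJ(\ts)-\sum_{i\le M}T_iJ(\theta_i)]\le N\,\E M$. Adding Eq.~\ref{eq:sampled} proves the lemma.
\end{proof}

\subsection{Bounding the Length and the Number of Episodes}

The bound on $M$ below is a variant of Lemma~1 of \citet{ouyang}.

\begin{lemma}\label{lem:episodes}
Every episode has length $T_i\le\sqrt{2T}$, and $M\le\sqrt{2BT}$, where $B=2+|Z|\log_2T$.
\end{lemma}

\begin{proof}
The lengths start from $T_0=0$ and rise by at most one at a time. Hence all of $1,\dots,T_i$ occur as lengths, and $T\ge T_i^2/2$.

We have $T_i=T_{i-1}+1$ unless episode $i$ is the last one or is ended by a counter $z$. In the latter case, $C_t(z)+1$ at least doubles during the episode. This quantity is nondecreasing and lies in $[1,T]$ for $t\le T$, so each counter ends at most $\log_2T$ of the episodes $i<M$. Thus $T_1,\dots,T_M$ splits into at most $B$ strictly increasing runs, and no length occurs more than $B$ times. The $j$-th smallest length is then at least $j/B$, and summing over $j$ gives $T\ge M^2/(2B)$.
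\end{proof}

\subsection{Confidence Set}

Fix an arm $k$ and put $w=5\sqrt{|S_k|\log T}\ge1$. We set aside the first pull of the arm, whose age depends on $\xi_1$, and call its later pulls \textit{regular}. In this subsection and the next, types are triples $\zeta=(k,s,n)$ with $s\in S_k$ and $1\le n<T$. These cover all regular pulls. Let $m_i(\zeta)$ be the number of regular pulls of type $\zeta$ before episode $i$.

The next lemma is the standard confidence argument for posterior sampling \citep{osband,russo}, with the union bound over subsets of \citet{weissman}.

\begin{lemma}\label{lem:confidence}
With probability at least $1-2/T$, we have $d_i(\zeta)\le w/\sqrt{m_i(\zeta)+1}$ for all $i\le M$ and all types $\zeta$.
\end{lemma}

\begin{proof}
Let $\epsilon_m=\sqrt{3|S_k|(\log T)/m}$. Let $\Theta_i$ be the set of $\theta$ such that, for every type with $m=m_i(\zeta)\ge1$, the law $p_\theta(\zeta)$ is within total variation $\epsilon_m$ of the empirical distribution of the $m$ observed outcomes. This set is determined by $\Hc_i$.

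By Eq.~\ref{eq:model}, the following construction leaves the law of the interaction unchanged \citep[cf.][Sec.~4.6]{lattimore}. Given $\ts$, draw for each type $\zeta$ an independent list of i.i.d.\ samples from $p_{\ts}(\zeta)$, and let the $j$-th regular pull of that type reveal the $j$-th entry. By the inequality of \citet{hoeffding}, the frequency of a set $U\subseteq S_k$ among the first $m$ entries of a list exceeds its probability by more than $\epsilon_m$ with probability at most $e^{-2m\epsilon_m^2}=T^{-6|S_k|}$. A union bound over $s$, $U$, $n<T$ and $m\le T$, with $|S_k|2^{|S_k|}\le T^{2|S_k|}$, gives
\[
\prob(\ts\notin\Theta_i\text{ for some }i\le M)\le|S_k|\,2^{|S_k|}\,T^{2-6|S_k|}\le T^{-2}.
\]
By Eq.~\ref{eq:identity}, also $\prob(i\le M,\ \theta_i\notin\Theta_i)\le T^{-2}$ for each $i\le T$. So outside an event of probability $(T+1)T^{-2}\le2/T$, both $\ts$ and $\theta_i$ lie in $\Theta_i$ for all $i\le M$. Then $d_i(\zeta)\le2\epsilon_m\le w/\sqrt{m+1}$ if $m=m_i(\zeta)\ge1$, and $d_i(\zeta)\le1\le w$ if $m_i(\zeta)=0$.
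\end{proof}

\subsection{Bounding the On-Policy Error}

We now sum these errors over all ages, using that large ages are rare.

\begin{lemma}\label{lem:error}
$\E\Delta_k\le18\,|S_k|\sqrt T\log T$.
\end{lemma}

\begin{proof}
Let $m(s,n)$ be the number of regular pulls of type $(k,s,n)$ in all $T$ rounds. The ages of the regular pulls are the gaps between consecutive pulls of arm $k$. Also, $1/n\le\log_2\frac{n+1}{n}$ and $\log_2T\le\frac32\log T$. Hence
\begin{equation}\label{eq:budget}
\sum_{s,n}n\,m(s,n)\le T
\qquad\text{and}\qquad
L:=\sum_{s,n}\frac1n\le\frac32|S_k|\log T.
\end{equation}

Work on the event of Lemma~\ref{lem:confidence} and fix a type $\zeta=(k,s,n)$. Pulls of this type are at least $n$ rounds apart. By Lemma~\ref{lem:episodes}, each is therefore preceded within its own episode by at most $b=\lfloor\sqrt{2T}/n\rfloor$ others. So if the $j$-th regular pull of type $\zeta$ falls in episode $i$, then $m_i(\zeta)+1\ge j-b$. Its error is at most $1$ for $j\le b$, and at most $w/\sqrt{j-b}$ for $j>b$. Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, these errors add up to at most
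\[
\frac{\sqrt{2T}}{n}+2w\sqrt{m(s,n)}.
\]
Sum over the types and add $1$ for the first pull. The Cauchy--Schwarz inequality and Eq.~\ref{eq:budget} give
\[
\Delta_k\le1+\sqrt{2T}\,L+2w\sum_{s,n}\sqrt{\tfrac1n}\,\sqrt{n\,m(s,n)}
\le1+\sqrt{2T}\,L+2w\sqrt{LT}
\le1+14.5\,|S_k|\sqrt T\log T.
\]
As $\Delta_k\le T$ always, the complementary event adds at most $2$ to the expectation. Finally, $3\le3.5\sqrt T\log T$ for $T\ge2$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{restated}[Sharper form]
Under Asm.~\ref{asm:span}, Algorithm~\ref{alg:tsde} with any set $Z$ of counters satisfies
\begin{equation}\label{eq:sharp}
BR(T)\le(H+N)\sqrt{2T(2+|Z|\log_2T)}+18(H+1)S\sqrt T\log T.
\end{equation}
With the counters of \citet{jat}, it satisfies Eq.~\ref{eq:jat}.
\end{restated}

\begin{proof}
Substituting Lemmas~\ref{lem:episodes} and~\ref{lem:error} into Lemma~\ref{lem:decomp} gives Eq.~\ref{eq:sharp}.

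It remains to compare constants. By Eq.~\ref{eq:Z}, the second term of Eq.~\ref{eq:jat} is at least $28(H+1)S\sqrt T\log T$. For $T<32$, this already exceeds the trivial bound $BR(T)\le NT\le6S\sqrt T$. For $T\ge32$, we have $\Tmix\ge5$, so $|Z|\log_2T\le1.8\,S\,\Tmix\log T$ and $2\le0.2\,S\,\Tmix\log T$. Each term of Eq.~\ref{eq:sharp} is then at most the corresponding term of Eq.~\ref{eq:jat}.
\end{proof}

The mixing time enters Eq.~\ref{eq:sharp} only through the number of counters, and we are free to take $Z=\emptyset$. The episodes then have lengths $1,2,3,\dots$, the learner needs neither $T$ nor a mixing time, and
\[
BR(T)\le21(H+1)S\sqrt T\log T\qquad\text{for all }T\ge2.
\]
This also holds for periodic or reducible passive chains, provided Asm.~\ref{asm:span} does. The span $H$ may of course still be large when the arms mix slowly.

\begin{thebibliography}{99}

\bibitem[Akbarzadeh and Mahajan(2022)]{akbarzadeh}
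N.~Akbarzadeh and A.~Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jiang et~al.(2023)]{jiang}
B.~Jiang, B.~Jiang, J.~Li, T.~Lin, X.~Wang, and C.~Zhou. Online restless bandits with unobserved states. In \textit{ICML}, 2023.

\bibitem[Jung et~al.(2019)]{jat}
Y.~H. Jung, M.~Abeille, and A.~Tewari. Thompson sampling in non-episodic restless bandits. arXiv:1910.05654, 2019.

\bibitem[Jung and Tewari(2019)]{jt}
Y.~H. Jung and A.~Tewari. Regret bounds for Thompson sampling in episodic restless bandit problems. In \textit{NeurIPS}, 2019.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.

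\bibitem[Ortner et~al.(2012)]{ortner}
R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos. Regret bounds for restless Markov bandits. In \textit{ALT}, 2012.

\bibitem[Osband et~al.(2013)]{osband}
I.~Osband, D.~Russo, and B.~Van~Roy. (More) efficient reinforcement learning via posterior sampling. In \textit{NeurIPS}, 2013.

\bibitem[Ouyang et~al.(2017)]{ouyang}
Y.~Ouyang, M.~Gagrani, A.~Nayyar, and R.~Jain. Learning unknown Markov decision processes: A Thompson sampling approach. In \textit{NeurIPS}, 2017.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman. \textit{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Russo and Van~Roy(2014)]{russo}
D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \textit{Mathematics of Operations Research}, 39:1221--1243, 2014.

\bibitem[Wang et~al.(2020)]{wang}
S.~Wang, L.~Huang, and J.~C.~S. Lui. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. In \textit{NeurIPS}, 2020.

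\bibitem[Weissman et~al.(2003)]{weissman}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs, 2003.

\bibitem[Whittle(1988)]{whittle}
P.~Whittle. Restless bandits: Activity allocation in a changing world. \textit{Journal of Applied Probability}, 25A:287--298, 1988.

\bibitem[Xie et~al.(2022)]{xie}
T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. arXiv:2210.04157, 2022.

\end{thebibliography}

\appendix

\section{Proof of Prop.~\ref{prop:bellman}}\label{app:bellman}

We use the classical vanishing discount argument \citep[Sec.~8.10]{puterman}, as do \citet{jat}. Fix $\theta$, and put $u_\beta=v_\beta-\inf v_\beta$ and $J_\beta=\frac{1-\beta}{\beta}\inf v_\beta\in[0,N]$. The identity $v_\beta=\beta(\rho_\theta+P_\theta v_\beta)$ becomes
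\[
J_\beta+u_\beta/\beta=\rho_\theta+P_\theta u_\beta.
\]
By Asm.~\ref{asm:span}, the $u_\beta$ are uniformly bounded functions on a countable set. A diagonal argument gives a sequence $\beta\to1$ along which $J_\beta\to J$ and $u_\beta\to h_\theta$ pointwise, with $h_\theta$ bounded. Each row of $P_\theta$ has finite support, so in the limit $J+h_\theta=\rho_\theta+P_\theta h_\theta$. It follows that $\sum_{t=0}^{n-1}P_\theta^t\rho_\theta=nJ+h_\theta-P_\theta^nh_\theta$. Dividing by $n$ shows that $J$ is the average reward from every initial meta-state. \qed

\section{Relation to Coverability}

The closest precedent we know for Lemma~\ref{lem:error} is the coverability argument of \citet{xie} in episodic reinforcement learning. There, the number of state-action pairs is replaced by the sum of their largest possible visit probabilities, and each pair is charged a burn-in cost proportional to that probability. In our proof, $1/n$ bounds the visit frequency of a type of age $n$, the sum $L$ plays the role of their coverability coefficient, and the first $b$ pulls of a type form its burn-in. We use none of their results.

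\end{document}
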